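# Output-Sensitive Learning from State Transitions over Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $m$ observed transitions of a system with $n$ real-valued variables, the algorithm ACEDIA of Ribeiro et al. builds the optimal continuum logic program, which consists of all undominated interval rules that agree with the data. Its stated complexity is $O(n^5m^{2n})$ in time and $O(n^2m^{2n})$ in memory. We compute the same program in time $O(n^3m^{n+1})$ and memory $O(n^2m^{n+1})$. For every fixed $n$ the program can have $\Omega(m^{n+1})$ rules, so the exponent is optimal. We also bound the cost by the number $K$ of rules actually returned. If no variable repeats a value among the source states or among the target states, the time is $O(nm\log m+n^3K)$. On arbitrary data, a second algorithm takes time $O(nm^2K^2)$, which is polynomial in the input and output even when $n$ is unbounded. Comparisons of real numbers are counted at unit cost.

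**Keywords:** continuum logic programs, learning from interpretation transition, output-sensitive algorithms, maximal empty boxes

## 1 Introduction

Rule-based models of dynamical systems are useful in biology and robotics because each rule can be read and tested on its own. Measurements in these fields are usually real numbers, and thresholds fixed before learning may hide the influences that one hopes to find. A learner that chooses the thresholds itself avoids this problem, but has many more rules to consider.

Learning from interpretation transition (LFIT) [8] infers a logic program from pairs of successive states. Ribeiro et al. [16] extended it to real values by using intervals in the conditions and conclusions of rules. Their algorithm, ACEDIA, returns all undominated rules that agree with the observations. For $m$ transitions over $n$ variables, their Theorems 3 and 4 state that it does so in time $O(n^5m^{2n})$ and memory $O(n^2m^{2n})$. The later algorithms GULA [15] and PRIDE [14] work on discrete domains, and PRIDE obtains polynomial time by returning only part of the optimal program. We know of no later improvement of the continuous bounds.

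In this paper we show that the worst-case size of the optimal program is $\Theta(m^{n+1})$ for fixed $n$, and we give an algorithm, SWEEP, that runs within this bound on all data. When the data have no repeated values, SWEEP sorts them and then spends $O(n^3)$ amortized time per rule. A variant needs only $O(nm)$ working memory and is slower by a factor $m$. A second algorithm, MERGE, takes time polynomial in $n$, $m$ and the number of rules on all data.

The closest work concerns maximal empty boxes, which are the bodies of the optimal rules with empty heads. For fixed $n$, a set of $m$ points has $\Theta(m^n)$ such boxes in the worst case [2,7,9]. In the plane they can be listed in constant amortized time each after sorting [13]. In higher fixed dimension, the algorithms of Kaplan et al. [9] and of Backer and Keil [2] lose polylogarithmic factors. For unbounded dimension, Khachiyan et al. [10] give an incremental quasi-polynomial algorithm, which also handles boxes containing a prescribed number of points. Our results remove the logarithmic factors for points with distinct coordinates, and give polynomial total time for empty boxes among arbitrary points (Corollary 1).

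Several of our tools are known. The graph that we maintain is that of Scarf's primitive sets [17]. Its update rule is due to Klamroth et al. [11], and Dächert et al. [6] use its edges to speed up updates. The passage from boxes to orthants and the sorted insertion follow [9]. Tie-breaking and the bound on the size of the graph come from Bayer et al. [3], and our lower bound adapts the staircases of [7]. Splitting and recombining is a classical way to compute prime implicants [5], and for Boolean data polynomial total time can also be obtained by consensus [4]. What we add is the encoding of heads together with bodies, a way to start each update without a search structure, a filter for ties that is linear in the size of the graph, and a bound on the intermediate programs of MERGE.

Section 2 describes optimal programs geometrically and bounds their size. Section 3 gives the algorithms and evaluates their complexity. Complete proofs are in the appendices.

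## 2 Continuum Logic and Empty Orthants

Section 2.1 recalls the programs of [16] and encodes their rules as vectors. Section 2.2 introduces the operations that the algorithms perform on these vectors.

### 2.1 Continuum Logic Programs

Let $\mathcal V=\{\mathrm v_1,\dots,\mathrm v_n\}$ with $n\ge1$. A *state* is an element of $\mathbb R^n$, and a *transition* is a pair $(s,s')$ of a source state and a target state. Throughout, $T$ is a set of $m\ge2$ transitions. A *rule* has the form

$$\mathrm v^{H}\leftarrow \mathrm v_1^{I_1}\wedge\dots\wedge \mathrm v_n^{I_n},$$

where $\mathrm v\in\mathcal V$ and $H,I_1,\dots,I_n$ are possibly empty intervals. We call $H$ its *head* and the box $I_1\times\dots\times I_n$ its *body*. The rule *matches* the states in its body.

**Definition 1 (Validity and domination).** *A rule with head variable $\mathrm v$ is* valid *if $s'(\mathrm v)\in H$ for every $(s,s')\in T$ such that it matches $s$. A rule $R'$* dominates *$R$, written $R\le R'$, if they have the same head variable, $H'\subseteq H$, and $I_i\subseteq I'_i$ for all $i$.*

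**Definition 2 (Optimal program).** *A valid rule is* optimal *if no other valid rule dominates it. The set of optimal rules is $P_{\mathcal O}(T)$. Its size is $K$, and $K_{\mathrm v}$ is the number of its rules with head variable $\mathrm v$.*

Head variables can be treated separately, so we fix one, $\mathrm v$. Each transition $(s,s')$ gives an *observation* with state $s$ and *label* $s'(\mathrm v)$. We number the observations $t=1,\dots,m$, write them $(x^t,y^t)$, and assume $x_1^1\le\dots\le x_1^m$.

Let $D=2n+2$. For vectors, $q<u$ means strict inequality in every coordinate, and $q\le u$ means weak inequality in every coordinate. A vector

$$u=(r_1,-l_1,\dots,r_n,-l_n,-b,a)\in(\mathbb R\cup\{+\infty\})^D$$

encodes the rule $R(u)$ with body $\prod_i\,]l_i,r_i[$ and head $\{y\in\mathbb R\mid a\le y\le b\}$. The first $2n$ coordinates are the *body coordinates* and the last two are the *head coordinates*. Observation $t$ gives two *points*:

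$$t^+=(x^t_1,-x^t_1,\dots,x^t_n,-x^t_n,-y^t,-\infty),$$

$$t^-=(x^t_1,-x^t_1,\dots,x^t_n,-x^t_n,-\infty,y^t).$$

Thus $t^+<u$ says that $R(u)$ matches $x^t$ and $y^t>b$, while $t^-<u$ says that it matches $x^t$ and $y^t<a$.

**Definition 3 (Free vectors and witnesses).** *A vector $u$ is* free *if no point $q$ satisfies $q<u$. A point $q$ is a* $j$-witness *of $u$ if $q_j=u_j$ and $q_i<u_i$ for all $i\ne j$.*

**Proposition 1 (Encoding).** *A free vector is maximal among free vectors iff each of its finite coordinates has a witness. The map $u\mapsto R(u)$ is a bijection from the maximal free vectors to the optimal rules with head variable $\mathrm v$. Every valid rule is dominated by an optimal rule.*

**Proposition 2.** *The program returned by ACEDIA is $P_{\mathcal O}(T)$.*

*Proof sketch.* Each revision step of ACEDIA creates all the rules that have become optimal. □

*Example 1.* Let $n=1$ and $T=\{(1,1),(2,2),(3,3)\}$. The optimal rule $\mathrm v^{[1,2]}\leftarrow\mathrm v^{]-\infty,3[}$ is encoded by $(3,+\infty,-2,1)$. Its finite coordinates are witnessed by $3^+$, $2^+$ and $1^-$.

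This example also explains our choice of Definition 2. The rule $\mathrm v^{[2,3]}\leftarrow\mathrm v^{]1,\infty[}$ is optimal too. Both rules match the observed state $2$, and their heads are not nested. Definition 8 of [16] then asks for a rule with empty head that matches $2$, which Definition 13 of [16] forbids. The difficulty disappears if such a rule is required only when the two heads are disjoint. By Proposition 2, it does not affect which program is computed.

**Definition 4 (Tie-free data).** *$T$ is* tie-free *if any two of its transitions differ in every variable of their source states and in every variable of their target states.*

A time series whose measurements have a joint density is tie-free with probability one. Rounded data need not be.

### 2.2 Learning operations

The first operation replaces values by ranks, so that witnesses become unique.

**Definition 5 (Items).** *The* item *$\tilde q$ of a point $q$ is its vector of ranks, defined as follows.*

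- *In each body coordinate, list the observations by non-decreasing entry. Use the order $1,\dots,m$ in coordinate 1 and $m,\dots,1$ in coordinate 2. If $t$ is $i$-th in the list, then $t^+$ has rank $2i-1$ and $t^-$ has rank $2i$.*
- *In each head coordinate, $-\infty$ has rank $0$, and the finite entries have ranks $1,\dots,m$ in non-decreasing order.*

*Remaining ties are broken arbitrarily.*

Put $M=2m+1$. A set $Q\subseteq\{0,\dots,M-1\}^D$ is *generic* if no two of its elements have the same positive entry in the same coordinate. Every set of items is generic. The *sentinels* are the vectors $M\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. They are allowed as witnesses.

**Definition 6 (Vertex graph).** *Let $Q$ be generic. A* corner *is an element $z$ of $\{1,\dots,M\}^D$. It is* free *if no $q\in Q$ satisfies $q<z$. A* vertex *is a maximal free corner. Equivalently, it is a free corner that has a witness $w^j$, in $Q$ or a sentinel, for each coordinate $j$. These witnesses are unique and distinct. We put $\mu_j(z)=\max_{i\ne j}w^i_j$. Two vertices are* adjacent *if they share exactly $D-1$ witnesses.*

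The next proposition collects known properties of this graph [6,11,17]. We prove them in the form we need.

**Proposition 3 (Graph operations).** *Let $Q$ be generic.*

1. *Let $z$ be a vertex and $j$ a coordinate. If $\mu_j(z)=0$, no other vertex has all the $w^i$, $i\neq j$, among its witnesses. Otherwise exactly one does, the* neighbour of $z$ across $j$, *and its $j$-th coordinate is $\mu_j(z)$.*
2. *For each free corner $c$, the set $V(c)$ of vertices $z\ge c$ is non-empty and induces a connected subgraph.*
3. *Let $p\notin Q$ with $Q\cup\{p\}$ generic. Say that $p$* hits *$z$ if $p<z$. The vertices of $Q\cup\{p\}$ are the vertices of $Q$ that are not hit, together with one new vertex for each pair $(z,j)$ such that $z$ is hit and $p_j>\mu_j(z)$. This vertex is $z$ with $z_j$ replaced by $p_j$. Its witnesses are those of $z$ with $w^j$ replaced by $p$.*

Let $N_{\mathrm v}$ be the number of vertices for the set of all $2m$ items. With the right insertion order, little work is wasted and a hit vertex is easy to find.

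**Proposition 4 (Sorted insertion).** *Start from the single vertex $(M,\dots,M)$ and insert the items in the order $\tilde1^+,\tilde1^-,\dots,\tilde m^+,\tilde m^-$.*

1. *Every item after the first hits a vertex created by one of the two preceding insertions.*
2. *At most $2N_{\mathrm v}$ vertices ever appear, and $N_{\mathrm v}\ge2m$.*

*Proof sketch.* Coordinate 2 reverses coordinate 1, so a new observation lies beyond all earlier ones. Each deleted vertex creates a vertex that is never deleted. □

To return to real values, let $\rho(z)$ be obtained from a final vertex $z$ by replacing each rank by the value it stands for, and $M$ by $+\infty$. A *block* is a connected component of the graph that keeps only the edges $zz'$ with $\rho(z)=\rho(z')$. A block is *dominated* if one of its vertices $z$ has a neighbour $z'$ with $\rho(z')\ge\rho(z)$ and $\rho(z')\ne\rho(z)$.

**Proposition 5 (From vertices to rules).**

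1. *The map $\rho$ is a bijection from the undominated blocks to the maximal free vectors. In particular $K_{\mathrm v}\le N_{\mathrm v}$.*
2. *If $T$ is tie-free, then $N_{\mathrm v}\le(2n+1)K_{\mathrm v}$.*

*Proof sketch.* By Proposition 3(2), a vector that can be improved at all can be improved along an edge leaving its block. On tie-free data, superfluous vertices come only from rules with empty heads, at most $2n$ from each. □

The bound in part 2 uses the absence of ties. For general data we use two other operations. For a set $S$ of observations, let $\mathcal M(S)$ be the set of maximal free vectors with respect to the points of $S$ alone.

**Proposition 6 (Restriction and union).**

1. *If $S\neq\emptyset$ consists of all the observations whose states lie in some box, then $|\mathcal M(S)|\le K_{\mathrm v}+2n\le2K_{\mathrm v}$.*
2. *Every element of $\mathcal M(S_0\cup S_1)$ is the coordinatewise minimum of an element of $\mathcal M(S_0)$ and an element of $\mathcal M(S_1)$. All such minima are free for $S_0\cup S_1$.*

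*Proof sketch.* For part 1, clip a rule to the bounding box of $S$ and extend it to a rule that is optimal for all observations. The original rule can be recovered from the result. □

We can now bound the size of the optimal program. Put

$$\beta=\binom{2m+n+1}{n+1},\qquad k=\left\lfloor\frac m{n+1}\right\rfloor+1 .$$

**Theorem 1 (Size of the optimal program).** *For every $T$ and $\mathrm v$ we have $N_{\mathrm v}\le2\beta$. Hence*

$$|P_{\mathcal O}(T)|\le2n\beta\le2n\cdot\min\{5m^{n+1},\,(9k)^{n+1}\}.$$

*For all $n\ge1$ and $m\ge2$, some tie-free set $T$ of $m$ transitions has $|P_{\mathcal O}(T)|\ge n\,k^{n+1}$.*

*Proof sketch.* The upper bound follows from [3]. For the lower bound, the $2n+2$ interval ends of a rule are grouped in $n+1$ pairs, and each pair moves independently along a staircase. □

## 3 SWEEP and MERGE

This section presents the two algorithms and compares their bounds with earlier ones.

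### 3.1 Algorithms

SWEEP revises its current result after each observation, as ACEDIA does. It inspects only the part that changes and its surroundings.

**SWEEP**

- **INPUT:** a set of transitions $T$.
- Sort the source values and the target values of each variable.
- For each $\mathrm v\in\mathcal V$:
  - Build the items, and start from the vertex $(M,\dots,M)$.
  - For each item $p$, in the order of Proposition 4:
    - Find a vertex hit by $p$ among those created by the last two insertions. For the first item, take the initial vertex.
    - Collect all hit vertices by a graph search from it.
    - Replace them as in Proposition 3(3), and update the edges.
  - For each undominated block, take one of its vertices $z$ and output $R(\rho(z))$.
- **OUTPUT:** $P_{\mathcal O}(T)$.

MERGE only considers sets of observations to which Proposition 6(1) applies.

**MERGE**

- **INPUT:** a set of transitions $T$.
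- For each $\mathrm v\in\mathcal V$, apply the following procedure to the set of all observations, and output $R(u)$ for each vector $u$ returned. On a set $S$:
  - If all observations in $S$ have the same state $x$, return the vectors of the following rules:
    - the $2n$ rules with empty head and single condition $\mathrm v_i<x_i$ or $\mathrm v_i>x_i$;
    - the rule with body $\mathbb R^n$ whose head is the smallest interval containing the labels of $S$.
  - Otherwise:
    - Split $S$ into non-empty sets $S_0,S_1$ by a threshold on one variable.
    - Compute $\mathcal M(S_0)$ and $\mathcal M(S_1)$ recursively.
    - Return the distinct vectors $\min(u_0,u_1)$, with $u_i\in\mathcal M(S_i)$, that have a witness from $S$ in every finite coordinate.
- **OUTPUT:** $P_{\mathcal O}(T)$.

Time is counted on a random-access machine that compares, negates and copies real numbers at unit cost. Memory is counted in words. The constants in the next bounds do not depend on $n$.

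**Theorem 2 (Termination and correctness).** *For every $T$, SWEEP and MERGE terminate and output each rule of $P_{\mathcal O}(T)$ exactly once, and no other rule.*

**Theorem 3 (Complexity).** *Let $T$ be a set of $m\ge2$ transitions over $n$ variables, and let $K=|P_{\mathcal O}(T)|$.*

1. *SWEEP takes time $O(n^3\beta)\subseteq O(n^3m^{n+1})$ and memory $O(n^2\beta)\subseteq O(n^2m^{n+1})$.*
2. *If $T$ is tie-free, SWEEP takes time $O(nm\log m+n^3K)$ and memory $O(n^2K)$.*
3. *For every $T$, MERGE takes time $O(nm^2K^2)$.*
4. *The rules can be written to an output stream, once each, using $O(nm)$ working memory. This takes time $O(n^3m\beta)$ in general, and $O(n^3mK)$ if $T$ is tie-free.*

### 3.2 Evaluation

Our evaluation is analytical; we report no experiments.

Theorem 3(1) lowers the exponent stated in [16] from $2n$ to $n+1$, a strict gain for all $n\ge2$. The proof in [16] actually reaches a time bound with a further factor $m^3$, and we compare with the smaller, stated figure. By Theorem 1, the exponent $n+1$ is optimal for every fixed $n$ among algorithms that list the program. When $n$ grows too, the upper and lower bounds on $K$ differ by a factor of at most $2\cdot9^{n+1}$.

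Parts 2 and 3 apply when the program is much smaller than its worst case. For fixed $n$ and tie-free data, the time after sorting is linear in the output. Part 3 does not come from a general algorithm for orthants. Listing maximal empty orthants includes hypergraph dualization, for which a quasi-polynomial lower bound under the Exponential Time Hypothesis was recently given [12]. MERGE relies on the fact that a body can bound each variable from both sides, which is what makes Proposition 6(1) true.

The same arguments improve the box algorithms of [2,9,10] in the following cases.

**Corollary 1 (Maximal empty boxes).** *Suppose that $m$ points of $\mathbb R^n$ have $L$ maximal empty open axis-parallel boxes, unbounded ones included. These boxes can be listed in time $O(nm^2L^2)$. If no two points share a coordinate, they can be listed in time $O(nm\log m+n^2L)$.*

## 4 Conclusions

For a fixed number $n$ of variables, computing the optimal continuum logic program takes time $\Theta(m^{n+1})$ in the worst case. The program can always be computed in time polynomial in the sizes of the input and the output. On tie-free data, the dependence on the output size is linear.

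Two questions remain open here. The first is whether time $K\cdot\mathrm{poly}(n,m)$ is possible on data with arbitrary ties. The second is the exact leading constant in Theorem 1.

## A Appendix: proofs of Section 2

To *raise* a coordinate of a free vector or free corner is to increase it as far as freeness allows. Afterwards this coordinate has a witness or, for a vector, equals $+\infty$. Witnesses of other coordinates remain witnesses. A coordinate that has a witness cannot be increased. These facts give the witness characterizations in Proposition 1 and Definition 6. Raising all coordinates in turn shows that each free vector or corner lies below a maximal one.

**Proof of Proposition 1.** The rule $R(u)$ is valid iff $u$ is free, and $u\le u'$ implies $R(u)\le R(u')$.

Take any valid rule. Enlarge each body interval to a non-empty open interval containing the same observed values of its variable. Let $a$ and $b$ be the least and greatest matched labels, with $a=+\infty$ and $b=-\infty$ if there are none. This gives a free $u$ such that $R(u)$ dominates the rule, and we may raise $u$ to a maximal free vector.

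If $u$ is maximal, then $a$ and $b$ are the extreme matched labels in this sense. Also $l_i<r_i$, since otherwise $r_i$ could be increased slightly beyond $l_i$ without matching any observation. For two vectors with these properties, $R(u)\le R(u')$ implies $u\le u'$.

So distinct maximal vectors give incomparable valid rules, and these rules dominate all valid rules with head variable $\mathrm v$. They are therefore exactly the optimal ones. □

**Proof of Proposition 2.** ACEDIA starts with the $n$ rules that have an empty head and body $\mathbb R^n$. They form $P_{\mathcal O}(\emptyset)$. On reading $(s,s')$, it replaces each rule $R$ violated by this transition with:

- the rule whose head is enlarged to the smallest interval that also contains $s'(\mathrm v)$;
- the rules obtained by cutting one body interval to its part below, or its part above, $s(\mathrm v_i)$.

It then removes dominated rules.

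Suppose the program was $P_{\mathcal O}(T')$ before this step, and put $T''=T'\cup\{(s,s')\}$. After the replacements, all rules are valid for $T''$. Let $R'$ be optimal for $T''$. It is valid for $T'$, so some $R\in P_{\mathcal O}(T')$ dominates it. If $R$ is kept, then $R'=R$.

Suppose $R$ is replaced. If $R'$ matches $s$, its head contains $s'(\mathrm v)$ and the head of $R$, so the first replacement dominates it. Otherwise one of its body intervals lies on one side of $s(\mathrm v_i)$, so another replacement dominates it. By optimality, $R'$ equals that replacement.

Hence all optimal rules are present. Every other rule is dominated by one of them and is removed. □

**Proof of Proposition 3.**

*Part 1.* Let $F=\{w^i\mid i\ne j\}$, and let $f$ be its coordinatewise maximum. Then $f_j=\mu_j(z)$, and $f_i=z_i$ for $i\ne j$.

Suppose a vertex $z'$ has all of $F$ as witnesses, and its remaining witness is for coordinate $h$. Then $z'$ agrees with $f$ outside $h$. Since vertices are incomparable, $h$ determines $z'$, and $h=j$ gives $z$. If $h\ne j$, then $f_j=z'_j>0$, so $f_j$ is attained by a unique $w^l\in F$. This element also attains $f_l$. A witness agrees with its vertex in only one coordinate, so $h=l$. Thus there is at most one other vertex, and none if $f_j=0$.

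Now let $f_j>0$, attained by $w^l$. Then $f$ is a free corner. Raise its coordinate $l$, and let $q$ be the resulting $l$-witness. We have $q\ne w^l$, because $w^l_j=f_j$. By genericity $q_l>f_l$. The result has $q$ as its $l$-witness, $w^l$ as its $j$-witness, and $w^i$ as its $i$-witness for $i\ne j,l$. It is the required neighbour.

*Part 2.* We use downward induction on $c$. If $c$ is a vertex, then $V(c)=\{c\}$. Otherwise $V(c)$ is the union of the sets $V(c+\mathbf e_j)$ over those $j$ for which $c+\mathbf e_j$ is a free corner. Each of them is non-empty and connected.

Take two such indices $i\ne j$. If $c+\mathbf e_i+\mathbf e_j$ is free, the two sets meet. If not, some $q\in Q$ is strictly below this corner, but strictly below neither $c+\mathbf e_i$ nor $c+\mathbf e_j$. So $q_i=c_i$, $q_j=c_j$, and $q_h<c_h$ for all other $h$.

Raise the coordinates of $c$ other than $i$ and $j$ in turn. The resulting corner $\bar c$ has a witness for each of these $D-2$ coordinates. Now raise coordinate $i$ of $\bar c$. It increases strictly, because only $q$ has $i$-th entry $c_i$, and $q_j=\bar c_j$. We obtain a vertex of $V(c+\mathbf e_i)$ whose witnesses include $q$, for coordinate $j$, and the $D-2$ witnesses above.

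Raising coordinate $j$ of $\bar c$ instead gives a different vertex, in $V(c+\mathbf e_j)$, with these same $D-1$ witnesses. So an edge joins the two sets.

*Part 3.* Each listed corner is free for $Q\cup\{p\}$ and has a witness in every coordinate. Conversely, let $z'$ be a vertex of $Q\cup\{p\}$. If $p$ is not one of its witnesses, then $z'$ is a vertex of $Q$ that is not hit.

If $p$ is its $j$-witness, raise coordinate $j$ with respect to $Q$. It increases strictly, by genericity. The result is a vertex $z$ of $Q$, hit by $p$, with the same witnesses outside $j$. Hence $\mu_j(z)<z'_j=p_j$. Finally, $z'$ determines the pair $(z,j)$, so different pairs give different vertices. □

**Proof of Proposition 4.**

*Part 1.* Consider the insertion of $\tilde t^+$ with $t\ge2$, and let $q$ be the item of $(t-1)^+$. Among the items already inserted, $q$ has the least rank in coordinate 2. So the corner with $q_2$ in coordinate 2 and $M$ elsewhere is a vertex. It is hit, because $\tilde t^+_2<q_2$. It has $q$ as a witness, so it was created no earlier than the insertion of $q$.

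Consider next the insertion of $\tilde t^-$. Let $c$ be $\tilde t^-+(1,\dots,1)$ with coordinate $D-1$ changed to $\tilde t^+_{D-1}$. This corner is free: items of earlier observations have rank at least $c_2$ in coordinate 2, and $\tilde t^+$ equals $c$ in coordinate $D-1$.

Take a vertex $z\ge c$. It is hit by $\tilde t^-$. The item $\tilde t^+$ is strictly below $z$ in all coordinates other than $D-1$. Freeness therefore forces $z_{D-1}=\tilde t^+_{D-1}$. So $\tilde t^+$ is a witness of $z$, and $z$ was created by the preceding insertion.

*Part 2.* Items arrive in increasing order of their first coordinate. If $p$ hits $z$, then $\mu_1(z)<p_1$, so the pair $(z,1)$ creates a vertex with first coordinate $p_1$. No later item hits this vertex. Different deleted vertices give different final vertices in this way, so at most $N_{\mathrm v}$ vertices are deleted. Every vertex is either deleted or final, which gives the bound $2N_{\mathrm v}$. Each of the $2m$ insertions deletes a vertex, so $N_{\mathrm v}\ge2m$. □

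**Proof of Proposition 5.**

*Part 1.* If $q<\rho(z)$ then $\tilde q<z$. So $\rho(z)$ is free for every vertex $z$.

Let $u$ be either a maximal free vector or a value of $\rho$. Each finite $u_j$ is then the $j$-th entry of a point. Let $\lambda(u)_j$ be the least rank that stands for $u_j$, or $M$ if $u_j=+\infty$. We have $\tilde q<\lambda(u)$ iff $q<u$, so $\lambda(u)$ is a free corner. Moreover,

$$V(\lambda(u))=\{z\mid\rho(z)\ge u\}.$$

By Proposition 3(2), this set is non-empty and connected.

If $u$ is maximal, the set equals $\rho^{-1}(u)$. It is then a single block, and this block is undominated.

If $u=\rho(z)$ is not maximal, choose a maximal free $u'\ge u$. By the previous case, $V(\lambda(u))$ contains a vertex with value $u'\ne u$. Follow a path from $z$ to that vertex inside $V(\lambda(u))$. The first edge that leaves the block of $z$ shows that this block is dominated.

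*Part 2.* Let $z$ be a vertex and $u=\rho(z)$, with $a$ and $b$ as in the encoding. Call a coordinate $j$ *exact* if $z_j=M$, or if the point whose item is $w^j$ is a $j$-witness of $u$.

Suppose $j$ is not exact. Then for some $i\ne j$ the ranks $w^j_i<w^i_i$ stand for the same value. Since $T$ is tie-free, $i$ is a body coordinate, and $w^j=\tilde t^+$ and $w^i=\tilde t^-$ for one observation $t$. It follows that $\tilde t^-_j<z_j=\tilde t^+_j$, which holds only for $j=D-1$. So every other coordinate is exact.

If $D-1$ is exact too, then $u$ is maximal. Otherwise take $i$ and $t$ as above. Then $b=y^t$, and exactness of $i$ gives $y^t<a$. The head of the valid rule $R(u)$ is thus empty, so its body contains no observed state. Exactness of coordinate $D$ now forces $a=+\infty$.

Replacing $u_{D-1}$ by $+\infty$ gives a free vector $u'$ with a witness in each finite coordinate, so $u'$ is maximal. The pair $(u',i)$ determines $t$, and hence $u$. Therefore $\rho$ takes at most $K_{\mathrm v}+2nK_{\mathrm v}$ values.

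It remains to show that $u$ determines $z$. This is clear for head coordinates and for infinite coordinates. For a finite body coordinate $j$, the value $u_j$ determines the observation $t$ with $w^j\in\{\tilde t^+,\tilde t^-\}$.

- If $w^j=\tilde t^+$, exactness gives $y^t>b$.
- If $w^j=\tilde t^-$, then $\tilde t^+$ is strictly below $z$ outside coordinate $D-1$. Freeness gives $\tilde t^+_{D-1}\ge z_{D-1}$, and hence $y^t\le b$.

So $u$ determines $w^j$, and thus $z_j$. □

**Proof of Proposition 6.**

*Part 1.* Let $C=\prod_i[\alpha_i,\gamma_i]$ be the smallest box containing the states of $S$. Then $S$ consists of all the observations in $C$. Let $R$ be optimal for $S$, with body $B=\prod_iI_i$ and head $H$.

Suppose $B\cap C=\emptyset$. Then some $I_i$ misses $[\alpha_i,\gamma_i]$. So $R$ is dominated by, and hence equal to, one of the $2n$ rules with empty head and single condition $\mathrm v_i<\alpha_i$ or $\mathrm v_i>\gamma_i$.

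Suppose $B\cap C\ne\emptyset$. The rule with body $B\cap C$ and head $H$ is valid for all observations. Let $R'\in P_{\mathcal O}(T)$ dominate it, with body intervals $I'_i$. Form $R''$ from $R'$ by extending $I'_i$ to $-\infty$ whenever $\alpha_i\in I'_i$, and to $+\infty$ whenever $\gamma_i\in I'_i$. This does not change which states of $C$ are matched, so $R''$ is valid for $S$.

We claim that $R''$ dominates $R$. Each $I'_i$ contains the non-empty set $I_i\cap[\alpha_i,\gamma_i]$. If $I_i$ has a value below $\alpha_i$, then it contains $\alpha_i$, so $I'_i$ was extended downwards. The same holds above $\gamma_i$. This proves the claim, and optimality gives $R=R''$.

Hence $R'$ determines $R$, and there are at most $K_{\mathrm v}$ rules of this second kind. Finally, when $S$ is the set of all observations, the $2n$ rules of the first kind are optimal by the witness criterion. So $K_{\mathrm v}\ge2n$.

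*Part 2.* A vector is free for the union iff it is free for both sets. So all the minima are free. If $u\in\mathcal M(S_0\cup S_1)$, then $u\le u_0$ and $u\le u_1$ for some $u_i\in\mathcal M(S_i)$. Maximality gives $u=\min(u_0,u_1)$. □

**Proof of Theorem 1.**

*Upper bound.* We use the following result [3, Theorem 6.3 and the remark after it].

> Let an ideal of a polynomial ring in $D$ variables over a field be generated by $r>D$ monomials and contain a power of each variable. Then the number of monomials outside the ideal that are maximal for divisibility is less than the number of facets of the cyclic $D$-polytope with $r$ vertices.

For $D=2d$, that number of facets is $\binom{r-d}{d}+\binom{r-d-1}{d-1}\le2\binom{r-d}{d}$.

Take the ideal generated by the monomials $X^q$, where $q$ runs over the items and sentinels. A monomial $X^{z-(1,\dots,1)}$ lies outside it iff $z$ is a free corner. So the maximal such monomials correspond to the vertices. With $d=n+1$ and $r=2m+2d$, we obtain $N_{\mathrm v}\le2\beta$. Proposition 5(1) then gives $K\le2n\beta$.

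For $m\ge2$,

$$\frac{\beta}{m^{d}}=\prod_{i=1}^{d}\left(\frac1m+\frac2i\right)\le\frac52\cdot\frac32\cdot\frac76<5,$$

because the factors with $i\ge4$ are at most 1. Also $\beta\le\big(e(2m/d+1)\big)^d\le(3ek)^d\le(9k)^d$.

*Lower bound.* For each $g\in\{0,\dots,n\}$ and $h\in\{\frac32,\frac52,\dots,k-\frac12\}$, make one observation $(g,h)$ as follows.

- Its state has $x_g=h$ if $g\ge1$, and $x_{g+1}=h-k-1$ if $g<n$. All other coordinates are $0$.
- Its label is $h-k-1$ if $g=0$, is $h$ if $g=n$, and is $k+1$ otherwise.

There are $(n+1)(k-1)\le m$ of these. Add observations with $x_1=k+1$ until there are $m$. In each target state, give every variable the value of the label.

Fix a head variable. For $c=(c_0,\dots,c_n)\in\{1,\dots,k\}^{n+1}$, let $R_c$ have

$$H=[c_0-k-1,\;c_n],\qquad I_i=[c_{i-1}-k-1,\;c_i]\quad(1\le i\le n).$$

Each of these intervals contains $[-1,1]$ and lies in $[-k,k]$. The rule $R_c$ is valid, for the following reasons.

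- It matches no added observation.
- It matches no $(g,h)$ with $0<g<n$, since that would require $h\le c_g$ and $h\ge c_g$.
- It matches $(0,h)$ only if $h\ge c_0$, and then the label is in $H$.
- It matches $(n,h)$ only if $h\le c_n$, and then the label is in $H$.

Suppose a rule dominates both $R_c$ and $R_{c'}$, where $c_g<c'_g$. Put $h=c_g+\frac12$. Each body interval of this rule contains the corresponding intervals of $R_c$ and $R_{c'}$, so the rule matches $(g,h)$. Its head lies in both of their heads, so it excludes the label of $(g,h)$. Indeed, that label is below $c'_0-k-1$ if $g=0$, above $c_n$ if $g=n$, and above $k$ otherwise. The rule is therefore not valid.

Each $R_c$ is dominated by an optimal rule, and these optimal rules are pairwise distinct. So $K_{\mathrm v}\ge k^{n+1}$ for every $\mathrm v$. Every comparison used between a data value and an interval end has a margin of at least $\frac12$. We may thus perturb all data values by less than $\frac12$ to obtain $m$ distinct, tie-free transitions with the same bound. □

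## B Appendix: proofs of Section 3

**Proof of Theorem 2.** In SWEEP, Proposition 4(1) provides a hit vertex at each insertion. The hit vertices form the set $V(p+(1,\dots,1))$, so by Proposition 3(2) the search finds them all. Proposition 3(3) shows that the update is correct. Propositions 5(1) and 1 show that each optimal rule is output once, and nothing else.

For MERGE, suppose first that all observations in $S$ have state $x$. A valid rule that misses $x$ is dominated by one of the $2n$ listed rules with empty head. A valid rule that matches $x$ is dominated by the last listed rule. The listed rules are valid and pairwise incomparable, so the base case is correct. The recursive case is correct by Proposition 6(2) and the witness criterion. Each recursive call has fewer observations, so the procedure terminates. □

**Proof of Theorem 3.**

*Parts 1 and 2.* The initial sorting takes time $O(nm\log m)$. After that, building the items for one head variable takes time $O(nm)$.

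A vertex is stored in $O(D)$ words. It records its witnesses and neighbours by coordinate. It also lists its witnesses in a fixed order: sentinels first, then items by insertion time.

Each vertex is scanned at most twice while looking for a first hit vertex, at cost $O(D)$. A hit vertex has at most $D$ neighbours, by Proposition 3(1). Testing these neighbours and computing all the $\mu_j$ costs $O(D^2)$ per hit vertex. Creating a vertex costs $O(D)$.

Edges are updated as follows.

- Edges between surviving vertices do not change, and edges at deleted vertices are removed.
- A new vertex made from $(z,j)$ has exactly one set of $D-1$ witnesses that avoids $p$. By Proposition 3(1), the only surviving vertex that can share this set is the old neighbour of $z$ across $j$. If that neighbour exists, it survives, since its $j$-th coordinate is $\mu_j(z)<p_j$. We join the two.
- Every other set of $D-1$ witnesses of a new vertex contains $p$, so it can be shared only with another new vertex. Write these sets as strings of length $D-1$ over an alphabet of size $2m+D$. Group equal strings by splitting groups one position at a time. This takes time linear in their total length if one array of buckets is allocated once and only the used buckets are emptied.

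The cost is thus $O(D^2)$ per new vertex. Finding the blocks and marking the dominated ones costs $O(D)$ per edge.

By Proposition 4(2), one head variable therefore takes time $O(n^2N_{\mathrm v})$ and memory $O(nN_{\mathrm v})$. The total time is

$$O\Big(nm\log m+n^2\sum_{\mathrm v}N_{\mathrm v}\Big),$$

and the total memory, output included, is $O(n\sum_{\mathrm v}N_{\mathrm v})$. Part 1 follows from Theorem 1 and $\beta\ge m^2$. Part 2 follows from Proposition 5(2).

*Part 3.* Every set $S$ met by the recursion consists of all the observations in some box. By Proposition 6(1), every returned list has at most $2K_{\mathrm v}$ elements. There are at most $m-1$ splits, and each leads to at most $4K_{\mathrm v}^2$ minima.

The witness test for one minimum $u$ takes time $O(nm)$. For each point $q$, find the coordinates with $q_j\ge u_j$. If there is just one and equality holds, mark it as witnessed.

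Repetitions are removed with a trie of depth $D$ whose nodes have at most $m+1$ children, again in time $O(nm)$ per vector. Choosing a split costs $O(nm)$. A base case costs $O(nm+n^2)$, and $n\le K_{\mathrm v}$.

One head variable thus takes time $O(nm^2K_{\mathrm v}^2)$, and $\sum_{\mathrm v}K_{\mathrm v}^2\le K^2$.

*Part 4.* We traverse the final vertex graph by reverse search [1], storing only the data, the items and a constant number of vertices. The construction in the proof of Proposition 3(1) computes a neighbour in time $O(Dm)$.

All items have a positive first coordinate. So $\mu_1(z)=0$ iff $w^2,\dots,w^D$ are all sentinels, that is, iff $z=(1,M,\dots,M)$. For any other vertex, let its parent be its neighbour across coordinate 1. The parent has a smaller first coordinate, so this defines a spanning tree rooted at $(1,M,\dots,M)$.

At a vertex $z$, try the neighbours across $j=1,\dots,D$ in turn, and descend to those whose parent is $z$. On returning from a child, recover $j$ as the coordinate of the witness of $z$ that the child lacks. No stack is needed, and the traversal costs $O(D^2m)$ per vertex.

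At the first visit of $z$, put $u=\rho(z)$. Output $R(u)$ if both of the following hold:

- $u$ passes the witness test;
- $z$ is the vertex obtained from $\lambda(u)$ by raising coordinates $1,\dots,D$ in this order.

These checks cost $O(D^2m)$. By the proof of Proposition 5(1), exactly one vertex passes them for each maximal $u$. The total time is $O(n^2m\sum_{\mathrm v}N_{\mathrm v})$, and the working memory is $O(nm)$. Theorem 1 and Proposition 5(2) give the two stated bounds. □

**Proof of Corollary 1.** Give all the input points the same label. The optimal rules are then the $L$ maximal empty boxes, with empty heads, and one rule with body $\mathbb R^n$. Running MERGE for this single head variable gives the first bound.

For the second bound, drop the head coordinates and keep one item per input point, so that $D=2n$. As in Proposition 1, the maximal free vectors are the maximal empty boxes. There are no ties, so these correspond bijectively to the vertices.

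Insert the items by increasing first coordinate. If $q$ is the previous item, the vertex with $q_2$ in coordinate 2 and $M$ elsewhere was just created and is hit by the next item. The argument of Proposition 4(2) shows that at most $2L$ vertices appear and that $L\ge m$. Each vertex costs $O(n^2)$ time, as in the proof of Theorem 3. □
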